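# Fair Play in the Minority Game: One Logarithm per State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic strategy of Reents, Metzler and Kinzel, all $N$ players of the Minority Game win equally often and the loss $\sigma^2$ is of order 1, but a probability has to be tuned to $1/N$. We determine how much memory can replace this tuning. We consider identical players with $Q$ internal states and a common initial state, whose nonzero transition probabilities are bounded below by a constant, and we require equal winning frequencies in the long run. For every fixed $Q$ above an absolute constant, the smallest possible loss grows like the $(Q+O(1))$-fold iterated logarithm of $N$. Hence no fixed automaton combines fairness with bounded loss. With unbiased coins, $(1+o(1))\log^*N$ states are necessary and sufficient for fair play at $\sigma^2\le 3/2$.

## I. Introduction

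The El Farol problem [1] and its symmetric version, the Minority Game [2], ask how well simple individuals can share a resource without making agreements. We use the following rules:

- In round $t$, each of an odd number $N$ of players chooses a side $\sigma_i(t)=\pm1$.
- The majority $S(t)=\operatorname{sign}A(t)$ is announced, where $A(t)=\sum_i\sigma_i(t)$. Those who chose $-S(t)$ win. Nothing else is communicated.
- The loss $\sigma^2$ is the time average of $A^2$. It equals $N$ for coin tossing and is never below 1.

Reents, Metzler and Kinzel [3] found that two internal states suffice for a loss of order one. Their winners repeat the last choice, and their losers switch with probability $p$. All players then win equally often, and $p=2x/N$ gives $\sigma^2\to1+4x+\frac43x^2$. For fixed $p$, however, the loss is of order $N^2$. Challet [4] singled out this tuning as the main problem of the strategy. He also noted that lowering $p$ in the course of the game freezes it, which is unsatisfactory for those left on the losing side.

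Later strategies use more information or more memory. In Ref. [5] the players know $N$ and $A(t)$, and random resets prevent freezing. Ref. [6] studies annealing schedules adapted to $N$ and the effect of designated random traders. In Ref. [7] the players know $N$ and $A(t)$ and acquire individual labels, which lets them take turns perfectly. For the related problem of task allocation, constant memory and binary feedback suffice to approach the optimal split [8], but equal payoffs are not required there. Limits of finite memory under noisy feedback are proved in Refs. [9,10].

This leaves a basic question. Can players with bounded memory and no tuned probabilities be both efficient and fair? We show that they cannot, even without noise, and we find the best loss they can reach. Up to a bounded number of states, each additional state applies one more logarithm to it.

## II. The Model

Let $0<p\le\frac12$. A *$(Q,p)$-strategy* consists of the following:

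- A set $\Omega$ of at most $Q$ internal states, with an initial state and a decision $a(\omega)=\pm1$ for each state.
- Two stochastic matrices $W^+$ and $W^-$ on $\Omega$, all of whose nonzero entries are at least $p$.

All players use the same strategy and begin in its initial state. A player in state $\omega$ plays $a(\omega)$. After round $t$ the players change their states independently according to $W^{S(t)}$. Any clock or record of the history must be part of the state. The rule of Ref. [3], with $p\le\frac12$, is a $(2,p)$-strategy.

The configuration is a finite Markov chain on $\Omega^N$, so time averages exist almost surely. Let $w_i$ be the long-run winning frequency of player $i$, and let $\sigma^2$ be the expectation of the long-run average of $A^2$. The strategy is *fair* for $N$ players if $w_1=\dots=w_N$ almost surely.

We write $e_k$ for the $k$-th iterate of $x\mapsto2^x$, and $\ell_k$ for the $k$-th iterate of $x\mapsto\max(1,\log_2x)$. The least $k$ with $\ell_k(N)=1$ is $\log^*N$.

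**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $0<p\le\frac12$.*

*(a) Every $(Q,p)$-strategy that is fair for $N$ players has*
$$\sigma^2\ \ge\ \frac pQ\,\ell_{Q+6}(N).\tag{1}$$

*(b) For every $Q\ge C$ there is a $(Q,p)$-strategy, independent of $N$, which for every odd $N\ge Q$ is fair and has*
$$\sigma^2\ \le\ 1+p\,\ell_{Q-C}(N).\tag{2}$$

Part (a) includes strategies designed for the given $N$.

Fix $p$ and a tolerated loss $L\ge\frac32$, and let $Q^*(N)$ be the least number of states of a fair strategy with $\sigma^2\le L$. Equation (1) gives $\log^*N\le Q^*+6+\log^*(Q^*L/p)$. Together with Eq. (2), this shows that for large $N$
$$\log^*N-\log^*\log^*N-O(1)\ \le\ Q^*(N)\ \le\ \log^*N+C.\tag{3}$$

The lower bound follows from a property of all strategies with small loss, fair or not. Given a recurrent class of the chain, call a set of players a *crowd* if its members make the same decision in every configuration of the class. We borrow the word from Ref. [11].

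**Theorem 2.** *Consider any $(Q,p)$-strategy, any odd $N$, and any recurrent class. Let $L$ be the stationary mean of $A^2$ on this class, and put $\beta=QL/p$. Then the players can be divided into at most $e_{Q+4}(\beta)$ crowds, and on this class some player has*
$$w_i\ \le\ \frac12-\frac1{e_{Q+6}(\beta)}.\tag{4}$$

Neither bound depends on $N$. At bounded loss the mean winning frequency tends to $\frac12$ as $N\to\infty$. By Eq. (4), a fixed automaton with bounded loss therefore cannot even be asymptotically fair.

## III. Bound for arbitrary strategies

The numbers of players in the different states always leave a wide gap somewhere. The few players below the gap cannot make any possible event very rare. If a group above the gap could ever split, it would therefore split too often for the loss to stay small.

Fix the recurrent class, and denote its stationary distribution by $\pi$. Note that $\beta\ge2Q$. For an integer $n\ge2^\beta$, put
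$$D=n^{2Q},\qquad n'=2^{\,n^{6Q}}.$$
A configuration $x$ has a *gap at $n$* if no state is occupied by a number of players in $(n,n']$. The occupants of a state with more than $n'$ players then form a *large group*. We call the remaining players, at most $Qn$ in number, *small*. These terms refer to $x$ and are kept as the game proceeds.

**Lemma 1.** *If $x$ has a gap at $n$, at least one of the following holds.*

*(i) Each large group acts unanimously in every configuration reachable from $x$.*

*(ii) Starting from $x$, we have $\mathbb E_xA(\tau)^2\ge n'p^{2QnD}$ for some $1\le\tau\le D$.*

*Proof.* A *reduced state* consists of the occupation numbers of the small players and a nonempty set $\Gamma_g\subseteq\Omega$ for each large group $g$. Initially $\Gamma_g$ contains only the state of $g$ in $x$. Since $n\ge4^Q\ge2Q\,2^Q$, the number of reduced states is at most
$$(Qn+1)^Q\,2^{Q^2}\le D.$$

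Call a reduced state *calm* if $a$ is constant on each $\Gamma_g$. The group sizes are fixed, so a calm state determines $A$ and hence $S$. Its successors are defined as follows. Each $\Gamma_g$ is replaced by the set of all states reachable from it in one step of $W^S$. The occupation numbers of the small players change in any way that $W^S$ allows.

Suppose that every reachable reduced state is calm. By induction along any trajectory from $x$, the members of $g$ have their states in the current $\Gamma_g$. Thus (i) holds.

Otherwise, take a shortest path to a reduced state that is not calm. It has length $1\le\tau\le D$, and it determines majorities $s_0,\dots,s_{\tau-1}$. Compare the game with a *driven* process, in which every player uses the same private random numbers but is updated by $W^{s_0},\dots,W^{s_{\tau-1}}$. In the driven process the players are independent.

Let $E$ be the event that the occupation numbers of the driven small players follow the path. Each step has conditional probability at least $p^{Qn}$, so $\mathbb P(E)\ge p^{Qn\tau}$. The path is calm before time $\tau$, so on $E$ the two processes agree up to time $\tau$, by induction.

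Some $\Gamma_g$ contains states with both decisions at time $\tau$. Each driven member of $g$ therefore plays either sign with probability at least $p^\tau$, and its decision has variance at least $p^\tau$. Conditional on the random numbers of the small players, the driven sum $A(\tau)$ has variance at least $n'p^\tau$. Hence $\mathbb E_xA(\tau)^2\ge n'p^{(Qn+1)\tau}$, which gives (ii). ∎

The next lemma uses the classical argument that bounds the weights of a threshold function [12].

**Lemma 2.** *If the players form $d$ crowds, some player has $1-2w_i\ge1/(d\cdot d!)$.*

*Proof.* For a configuration $x$ in the class, let $v_c(x)=+1$ if crowd $c$ loses and $v_c(x)=-1$ if it wins. Consider the polyhedron
$$\{z\in\mathbb R^d:\ z\ge0,\ \ z\cdot v(x)\ge1\text{ for all }x\text{ in the class}\}.$$
It contains the vector of crowd sizes, for which $z\cdot v=|A|\ge1$. It contains no line, so it has a vertex $z$. This vertex solves a nonsingular linear system with entries $0,\pm1$, and Cramer's rule gives $z_c\le d!$. Averaging over $\pi$,
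$$1\le\sum_cz_c\,\mathbb E_\pi v_c .$$
Some crowd therefore has $\mathbb E_\pi v_c\ge1/(d\cdot d!)$. For its members, $\mathbb E_\pi v_c=1-2w_i$. ∎

*Proof of Theorem 2.* Let $n_0=\lceil2^\beta\rceil$ and $n_{j+1}=n_j'$. The $Q+1$ intervals $(n_j,n_{j+1}]$ with $0\le j\le Q$ are disjoint, and there are at most $Q$ occupation numbers. Every configuration thus has a gap at one of $n_0,\dots,n_Q$. For one of these values, call it $n$, the set $G$ of configurations in the class with a gap at $n$ has $\pi(G)\ge1/(Q+1)$.

If (ii) held for every $x\in G$, stationarity would give
$$DL=\sum_{t=1}^D\mathbb E_\pi A(t)^2\ \ge\ \frac{n'p^{2QnD}}{Q+1}.$$
The numbers $(Q+1)L$, $2Q$ and $\log_2(1/p)$ are all at most $n$. It would follow that
$$n^{6Q}=\log_2n'\le\log_2(n^{2Q+1})+n^{2Q+3}<n^{2Q+4},$$
which is false. So (i) holds for some $x\in G$.

The whole class is reachable from this $x$, so its large groups are crowds. Counting each small player as a separate crowd, we obtain $d\le Q+Qn\le n_Q^2$ crowds.

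To estimate this number, put $y_j=n_j^{12Q}$. Then
$$y_{j+1}=2^{12Q\,n_j^{6Q}}\le2^{y_j},\qquad y_0\le2^{6\beta(\beta+1)}\le e_4(\beta).$$
Hence $d\le y_Q\le\bar d$, where $\bar d=e_{Q+4}(\beta)$. Since $\bar d\ge\max(\beta,4)$, we also have
$$\beta\,d\cdot d!\ \le\ \bar d^{\,\bar d+2}\ \le\ e_2(\bar d)=e_{Q+6}(\beta).\tag{5}$$
Equation (4) follows from Lemma 2 and $\beta\ge2$. ∎

*Proof of Theorem 1(a).* Among the recurrent classes reached with positive probability, one has $L\le\sigma^2$. On it all $w_i$ are equal. Since $\sum_i\sigma_iS=|A|$,
$$1-2w_i=\frac{\mathbb E_\pi|A|}N\le\frac{\sqrt L}N\le\frac\beta N.$$
Lemma 2 and Eq. (5) give $N\le e_{Q+6}(\beta)$. Therefore $\ell_{Q+6}(N)\le\beta\le Q\sigma^2/p$. ∎

## IV. Solution for fair strategies

Fix $T\ge2$. We construct a strategy with $T+O(1)$ states and analyze it for odd $N\ge\max(5,T)$.

The players split into two equal camps and one pivot, so that $|A|=1$. From time to time they start afresh, which makes the game fair. A fresh start costs a power of $N$ and must be correspondingly rare. It therefore requires a unanimous coin toss in a committee of about $\log N$ players. Consulting this committee also has a cost, so it requires a unanimous toss in a committee of about $\log\log N$ players, and so on. The difficulties are to form the committees with exactly the right sizes and to store each of them in a single state.

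Three ingredients are standard: selecting one player by coin tossing [13], computing with sets of anonymous agents [14], and using unanimous tosses as a slow clock [15].

### A. Pivots and questions

A player is either *awake* or *asleep*. An awake player holds a copy of a finite *controller* and a private *label* from a finite set. The controller is updated deterministically from the majorities, so all copies agree.

The label says that the player is a *pivot*, or else gives its *home* side. It also carries a fixed number of marks, which define sets of players. Sleepers always play $-1$ and count as having home $-1$. Unless stated otherwise, every non-pivot plays its home side.

Let $U$ be the set of pivots, and $H_\pm$ the sets of players with home $\pm1$. Initially everybody is a pivot. We maintain the inequality
$$\big|\,|H_+|-|H_-|\,\big|<|U|.\tag{6}$$
The pivots can thus *force* either majority by all playing that side.

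Time is divided into *frames* of two kinds, questions and moves. A *question* lasts two rounds. In the first, each awake player acts according to the controller and its label, and the majority is the answer. In the second, the opposite majority is forced.

Labels change only between frames, with at most one coin toss per player. Where more tosses are needed, we insert dummy questions with a forced answer. All coins have bias $\frac12$ or $p$, so all nonzero transition probabilities are at least $p$.

The set $U$ changes in only two ways.

- In a *restart*, all awake players return to the initial state. This preserves (6), since each new pivot increases the right side by one and changes the left side by at most one. Afterwards $|U|>N/2$, because only members of $H_-$ sleep.
- In a *sifting* question, each pivot plays an unbiased random side. Those who win leave $U$ and take that side as their home.

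To see that sifting preserves (6), let $\Delta=|H_+|-|H_-|$, and suppose that $h$ pivots play $+1$ and $g$ play $-1$. If the answer is $+1$, the new values are $\Delta'=\Delta-g$ and $|U'|=h$. Then $\Delta'+h=A>0$ and $\Delta'-h=\Delta-|U|<0$. The other answer is symmetric.

### B. A tape with one state per cell

Sets of players from $H_-$ will be stored on a circular tape of $T$ cells. The content of the cell under the head is awake and carries a mark $R$. In a *move*, the set $R$ falls asleep and the head shifts by $\epsilon=\pm1$. The content of the new cell then wakes up and becomes $R$.

**Lemma 3.** *Moves can be implemented with $T+O(1)$ sleeping states, where the constant depends only on the controller.*

*Proof.* Number by $\nu=3,4,\dots$ the possible pairs consisting of a direction $\epsilon$ and the controller state at the end of a move. In move $\nu$, the pivots force the word of majorities
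$$u_\nu=(-)\,(+)^\nu\,(-)^{\nu-1-\epsilon}.$$
Its letters sum to $\epsilon$, whereas those of a question sum to zero.

Each $u_\nu$ begins and ends with a minus, and questions produce at most two consecutive pluses. Maximal runs of three or more pluses therefore occur only inside moves. Consequently, the history ends in $u_\nu$ exactly when move $\nu$ has just been completed. Let $B$ be the largest length of these words.

A sleeper stores the sum $z\in\mathbb Z_T$ of the majorities since it fell asleep. It also stores the last $\max(0,B-|z|)$ majorities, where $|z|$ is the cyclic distance from zero. This record can be maintained, since its length grows by at most one per round. It is initially filled with minuses, which creates no false occurrence of any $u_\nu$. The number of sleeping states is at most $T+3\cdot2^B$.

The sleeper wakes when $z=0$ and its record ends in some $u_\nu$. At frame boundaries $z$ is the displacement of the head, so this happens exactly when a move returns the head to its cell. The index $\nu$ tells it the controller state. It takes the label with home $-1$ and the single mark $R$. ∎

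### C. Tests and audits

We keep one further marked set $V\subseteq H_+$. The population is *sound* if $|U|=|V|=1$. By (6), we then have $|H_+|=|H_-|$, and all forced rounds have $|A|=1$. In a sound population the following questions are available.

- Let $Z\subseteq H_-$ be a marked set of awake players. If $Z$ plays $+1$ and the pivot plays $-1$, then $A=2|Z|-1$. This tests whether $Z$ is nonempty. The mirror image tests subsets of $H_+$. Both versions need only $|U|=1$.
- If in the first version $V$ also plays $-1$, then $A=2|Z|-3$. This tests whether $|Z|\ge2$.
- If the pivot plays $+1$ and all other awake players play opposite to their homes, then $A=1-2s$, where $s$ is the number of sleepers. This tests whether anybody sleeps.
- If the pivot plays $+1$ with probability $p$, the answer is a public coin, and $|A|=1$.

The players are never certain that the population is sound. Every frame of the program below is therefore preceded by an *audit* in two parts.

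1. Each pivot picks one of two colors uniformly at random. For each color there is a question, in which pivots of that color play $+1$ and the other pivots play $-1$. This is repeated with four colors. The audit fails unless each of the two series has exactly one answer $+1$. On failure the pivots are sifted once, and then $V$ is set to $H_+$.
2. If part 1 is passed, the members of $V$ toss coins. Two tests ask whether some have heads and whether some have tails. If both say yes, the audit fails and those with tails leave $V$.

After a failure, the program is sent to its first line and a new audit begins. Note that (6) and Lemma 3 remain valid when the program runs on wrong answers.

**Lemma 4.** *In a sound population every audit is passed, with $|A|=1$ in all its rounds. From any reachable unsound configuration, the population becomes sound after an expected number $N^{O(1)}$ of rounds. At that moment the program is at its first line.*

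*Proof.* The first statement follows from the formulas for $A$ above.

Suppose that $u=|U|\ge2$. In part 1, the answer is $+1$ exactly when at least $\theta$ pivots play $+1$, for some integer $1\le\theta\le u$. If $\theta\le\lfloor u/2\rfloor$, a balanced two-coloring gives two answers $+1$. If $\theta>\lfloor u/2\rfloor\ge\lceil u/4\rceil$, a balanced four-coloring gives none. The failure probability is thus positive for every $u$ and $\theta$.

As $u\to\infty$, this probability tends to 1 uniformly in $\theta$. This follows from the law of large numbers, applied to two colors if $\theta\le3u/8$ and to four colors otherwise. Hence it is bounded below by a positive absolute constant.

Likewise, among $u\ge2$ unbiased tosses, heads and tails each number at most $3u/4$ with probability bounded below. So, with probability at least an absolute $\delta>0$, an audit fails and reduces $U$ to at most three quarters of its size.

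The value $|U|=1$ can be reached only by sifting, and then $V=H_+$ is nonempty. Until the next restart, part 1 is always passed, the tests of part 2 are correct, and $V$ stays nonempty. While $|V|\ge2$, an audit fails and reduces $V$ to at most three quarters of its size with probability at least $\delta$.

From the start of any audit, a run of $O(\log N)$ such failures thus leads to soundness with probability at least $\delta^{O(\log N)}=N^{-O(1)}$. No program frame is executed during this run. Audits and frames have bounded length, which gives the bound on the expected time. Finally, soundness can arise only from a failed audit, which sends the program to its first line. ∎

### D. The program

We describe what the program does in a sound population. It uses two subroutines.

To *pick* one member of a nonempty awake set $Z\subseteq H_-$, we copy $Z$. While the copy has at least two members, they toss coins, and if some have heads, those with tails drop out. This takes at most $2N$ repetitions on average.

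The subroutine $\mathrm{Log}(X)$ removes exactly $\lfloor\log_2|X|\rfloor$ players from a pool $F$ and returns them as a new set. It first copies $X$ to $Z$. While $|Z|\ge2$, it picks one player from $F$ for the new set and halves $Z$. For halving, members are picked two at a time and one of each pair is kept. A single leftover is dropped. The subroutine uses a fixed number of marks and expected time $N^{O(1)}$.

Define
$$m_0=\frac{N-1}2,\qquad m_{j+1}=\lfloor\log_2m_j\rfloor,$$
ending the sequence when it reaches 1. Let $k\ge1$ be the first index with $m_k=1$ or $k=T-1$. Since $m_{j+1}\le m_j/2$, we have $\sum_{j\ge1}m_j\le2m_1\le m_0$. The pool $H_-$ is therefore large enough for disjoint committees of all these sizes.

The program has five lines. The integer constant $\kappa$ will be chosen below.

1. **Collect.** While somebody sleeps, erase the mark $R$ and move right. Then erase all marks in $H_-$.
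2. **Build.** Set $F=H_-$ and $X=\mathrm{Log}(H_-)$. Then repeat the following. Compute $Y=\mathrm{Log}(X)$, set $R=X$ and then $X=Y$, and move right. Inspect the next cell by moving right, testing it and moving back. Stop if that cell is occupied or $X$ is empty.
3. **Wait.** Toss the public coin until it has shown $+1$ a total of 122 times.
4. **Poll.** Move left. If the cell is empty, go to line 5. Otherwise each of its members tosses $\kappa$ unbiased coins and objects unless all show heads. Test whether anybody objects. If nobody does, repeat line 4. If somebody does, move right until an empty cell is reached, and go to line 3.
5. **Restart.** Collect as in line 1, and restart.

Line 1 empties the tape in at most $T$ moves, whatever an unsound population has left on it. Line 2 places committees of sizes $m_1,\dots,m_k$ in consecutive cells, from left to right. It leaves the head on the empty cell to their right. Line 4 polls them from the smallest to the largest.

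The controller and the labels do not depend on $T$ or $N$. By Lemma 3, the strategy has at most $T+C_0$ states, where $C_0$ is an absolute constant once $\kappa$ is fixed.

### E. Fairness and loss

*Proof of Theorem 1(b).* A sound population stays sound until line 5 is completed. At that moment all $N$ players are back in the initial state. These moments divide the game into independent, identically distributed *cycles*.

Call one pass through lines 3 and 4 in a sound population an *attempt*. By Lemma 4 and $T\le N$, the part of a cycle outside its attempts has expected length at most $N^c$, for an absolute integer $c\ge1$. This integer does not depend on $\kappa$. Indeed, the counter for the $\kappa$ tosses is cleared before any move, so the lengths of frames and audits are independent of $\kappa$. We choose $\kappa=3(c+2)$.

An attempt reaches committee $j$ with probability
$$\rho_j=2^{-\kappa(m_{j+1}+\dots+m_k)},$$
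and it leads to line 5 with probability $\rho_0$. The number of attempts in a cycle is geometric with mean $1/\rho_0$. In particular, cycles have finite mean length.

By the law of large numbers, $w_i$ is almost surely the mean number of wins of player $i$ in a cycle, divided by the mean length of a cycle. The law of a cycle is invariant under permutations of the players. Hence the strategy is fair.

In the same way, $\sigma^2-1$ is the mean of $\sum_t(A(t)^2-1)$ over a cycle, divided by the mean length. During an attempt, $|A|=1$ except when a committee is tested. A committee that is reached is tested at most three times: on arrival, for objections, and on the way back. Each test of committee $j$ has $A^2\le4m_j^2$. Outside attempts we use $A^2\le N^2$. An attempt lasts at least $122/p$ rounds on average, so Wald's identity gives
$$\sigma^2-1\ \le\ \frac p{122}\Big(12\sum_{j=1}^k\rho_jm_j^2+\rho_0N^{c+2}\Big).\tag{7}$$

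For $1\le j<k$, we have $m_j<2^{m_{j+1}+1}$ and $\rho_j\le8^{-m_{j+1}}$. Thus
$$\rho_jm_j^2\le4\cdot2^{-m_{j+1}}.$$
The $m_j$ are distinct positive integers, so these terms sum to at most 4. Moreover, $N<2^{m_1+2}\le8^{m_1}$ and $\rho_0\le2^{-\kappa m_1}$, so $\rho_0N^{c+2}\le1$. Equation (7) becomes
$$\sigma^2-1\le\frac p{122}\,(12m_k^2+49)\le\frac p2\,m_k^2 .$$

Whichever condition defines $k$, we have $m_k\le\ell_{T-1}(N)$. Since $\ell_1(x)^2\le2x$ for $x\ge1$,
$$\sigma^2\le1+p\,\ell_{T-2}(N).$$
We may assume $C_0\ge3$. Taking $T=Q-C_0$ and $C=C_0+2$ gives Eq. (2) for all odd $N\ge Q$. ∎

## V. Concluding remarks

The growth of the loss is due entirely to fairness. Sifting in every round is a four-state strategy: choose at random until the first win, then stay on that side forever. The remaining pivots have all made the same tosses, so after $t$ random rounds two or more remain with probability at most $N^22^{-t}$. By (6), this rule reaches $|A|=1$ after $O(\log N)$ rounds on average, much like the algorithm of Ref. [8]. Its last pivot never wins. Theorem 2 shows that every fixed automaton with bounded loss leaves some player at a disadvantage that does not vanish as $N$ grows.

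Ref. [3] raised the questions of individual probabilities and of mixed populations. Neither avoids the obstruction. The proof of Lemma 1 uses only the positions of the zeros in $W^\pm$ and the bound $p$, so Theorem 2 holds when the nonzero entries vary from player to player. An arbitrary mixture of $(Q,p)$-strategies contains at most $2^{2Q^2+Q}$ combinations of decision maps and zero patterns. Taking their disjoint union gives Theorem 2 with $Q$ replaced by $Q\,2^{2Q^2+Q}$. For identical players, the proof also allows the transitions to depend on the full value of $A(t)$, since a calm reduced state determines it.

The construction has limitations. The constant $C$ is large, and we have not tried to reduce it. Fairness appears only over many cycles, whose mean length is at most $N^{O(1)}/p$ because $1/\rho_0\le N^{2\kappa}$. The players must start in the same state and follow the strategy without errors. Whether Eq. (2) can be reached from arbitrary initial configurations, or by a strategy that is stable against selfish deviations, remains open.
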